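\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\bl}{\boldsymbol\lambda}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Short Proofs for Transfer Calibrated\\ Prediction Powered Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transfer calibrated prediction-powered inference uses one small labeled sample
both to adapt a pretrained predictor and to remove its bias. Vadlamani, Chang,
Parthasarathy and Paul proved a minimax lower bound for this problem, along with
mean squared error bounds and a no-harm guarantee for their estimators. We prove
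all three theorems at full strength from first principles. Our main contribution
is a simpler proof of the minimax theorem. Two applications of the
Cauchy--Schwarz inequality replace the diffuse-prior posterior calculation, the
Varshamov--Gilbert packing and Fano's inequality, and they give an explicit
constant. The other two theorems follow in a few lines each from the orthogonal
decomposition used for the lower bound.
\end{abstract}

\section{Introduction}

Labels are often expensive, while features and model predictions are cheap.
Given $n$ labeled (``gold'') points and $N$ unlabeled points, prediction-powered
inference (PPI) \citep{ppi} estimates the mean of a response $Y$ by
\[
\widehat\theta^{\rm PP}
=\frac1n\sum_{i=1}^n\{Y_i-f(X_i)\}+\frac1N\sum_{i=n+1}^{n+N}f(X_i),
\]
and PPI++ \citep{ppipp} multiplies the predictor $f$ by a tuned weight. Neither
gains much if $f$ was trained elsewhere and fits the target population poorly.

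\citet{vcpp}, henceforth VCPP, therefore learn a correction to $f$ by
cross-fitting. Their theory has two headline results. One is a no-harm guarantee
for a jointly tuned estimator (their Theorem~3). The other is minimax optimality
under a sparse correction, which rests on an upper bound and a lower bound
(their Theorems~4 and~5). The lower bound is the deepest of these statements and
is our main target. We prove all three and use none of VCPP's lemmas.

\medskip\noindent{\bf Core Methodology.}
We give the unlabeled points their unseen labels. The error of an estimator then
contains the error of the mean of all $n+N$ labels, plus an uncorrelated
contrast between the two samples. For the lower bound we add two short lemmas.
The first removes the unknown means, using a Laplace prior and Cauchy--Schwarz.
The second shows, again by Cauchy--Schwarz, that one weak coefficient cannot be
located among $m$ candidates.

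\medskip\noindent{\bf Key Differentiators.}
VCPP prove the lower bound by rotating the labeled data into a centered
regression, computing the joint posterior of three mean parameters and the slope
under a flat prior, and applying Fano's inequality to a constant-weight packing.
We keep their outline, which reduces estimation of the mean to estimation of the
slope, and their use of one spare coordinate to fix the norm of the slope. Our
proof needs {\it no rotation, no posterior distribution for the means, no packing
and no information theory}. For the upper bound, one second-moment identity
covers both of their estimators. For the no-harm theorem the gain is modest: one
projection replaces their separate nonsingular, singular and correctly specified
cases, but the limit law is obtained by the usual cross-fitting argument, which
we do not improve.

The ingredients have a long history. Splitting off the mean of the full sample is
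classical in double sampling \citep[Chapter~12]{cochran}; \citet{mozer} relates
survey sampling to PPI. \citet{zbc} give the corresponding risk decomposition
for semi-supervised least squares, and the lower bound when the slope is known.
The cross-fitting argument goes back at least to \citet{schick}. It is used for
this problem by \citet{zb}, \citet{crossppi} and \citet{design}, the last of whom
also allow a misspecified limit and require no rate. \citet{sada} derive the
optimal weights for several fixed predictors and interpret them as a projection.

Our location lemma is a form of the minimaxity of Pitman's estimator
\citep{gs}; see \citet{ms} for a proof with Gaussian priors. We prove it with a
covariance inequality of the type studied by \citet{ww}. Our prior on the slope
is the independent block prior \citep[Chapter~8]{johnstone}, which \citet{ghosh}
use for sharp asymptotics in sparse regression. The one-coefficient lemma is a
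squared-error version of the $\chi^2$ bound for multiple testing \citep{gunt},
with a variance-matched reference law as in testing problems with Gaussian
design \citep{verzelen}. \citet{dw} also avoid packings in sparse regression,
but they retain Fano's inequality and a count of Hamming balls. We know of no
earlier proof of the full lower bound other than VCPP's.

\section{Transfer calibration and the pooled sample}

\noindent{\bf Setting.}
Let $M=n+N$, and let $(X_i,Y_i)$, $i\le M$, be i.i.d.\ from the target law, with
$\E Y^2<\infty$. All the $X_i$ are observed, but $Y_i$ is observed only for
$i\le n$. Put
\[
\theta=\E Y,\quad f_t(X)=\E[Y\mid X],\quad \varepsilon=Y-f_t(X),\quad
\sigma^2=\Var(\varepsilon),\quad V_t=\Var\{f_t(X)\}.
\]
We work conditionally on the source data, so the source predictor $f_s$ is a
fixed square-integrable function. The gold indices are split into $K$ fixed folds
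$I_1,\dots,I_K$ of size $n/K$. A correction $\widehat\Delta^{(-k)}$ is fitted on
the gold data $\mathcal D_{-k}$ outside $I_k$, and $\E_k$ denotes expectation
given $\mathcal D_{-k}$. The symbols $\Var_t$, $\Cov_t$ and the $L^2$ norm
$\|\cdot\|_t$ refer to a fresh target draw, with fitted functions held fixed.

Write $P_n$, $\widetilde P_N$, $P_M$ and $P_{I_k}$ for averages over the gold
sample, the unlabeled sample, both samples, and fold $k$. For
$\bl=(\lambda_s,\lambda_\Delta)^\top$, the Joint TC--Cross-PPI++ estimator of
VCPP is
\[
\widehat\mu_{\bl}=P_nY+\frac1K\sum_{k=1}^K(\widetilde P_N-P_{I_k})\widehat g_k,
\qquad
\widehat g_k=\lambda_sf_s+\lambda_\Delta\widehat\Delta^{(-k)}.
\]
The weights $(0,0)$, $(\tau,0)$ and $(\tau,\tau)$ give the gold mean, source
PPI++ and TC--Cross-PPI++. Taking $\tau=1$ gives PPI and TC--Cross-PPI.

\medskip\noindent{\bf Pooled Mean and Contrasts.}
Set
\[
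b=\frac MN,\qquad \kappa=\frac1n-\frac1M=\frac{N}{nM},\qquad
D_k=\frac{P_{I_k}-\widetilde P_N}{b},\qquad
D=P_n-P_M=\frac1K\sum_{k=1}^KD_k.
\]
These definitions give
\begin{equation}\label{eq:pool}
\widehat\mu_{\bl}=P_MY+\frac1K\sum_{k=1}^KD_k(Y-b\,\widehat g_k),
\end{equation}
and, since $\Var(Y)=V_t+\sigma^2$,
\begin{equation}\label{eq:floor}
\frac{\Var(Y)}M+\kappa\sigma^2=\frac{\sigma^2}n+\frac{V_t}M.
\end{equation}

\begin{lemma}[Moments of a contrast]\label{lem:contrast}
Let $g$ and $h$ be square-integrable functions of $(X,Y)$, with $g$ determined by
$\mathcal D_{-k}$ and $h$ fixed. Then
\begin{gather*}
\E_kD_kg=0,\qquad \E_k[D_kg\cdot P_Mh]=0,\qquad
\E_k[D_kg\cdot Dh]=\kappa\,\Cov_t(g,h),\\
\E_k(D_kg)^2=b^{-2}(K/n+1/N)\Var_t(g)\le K\kappa\|g\|_t^2.
\end{gather*}
In particular, $Dh$ has mean zero and variance $\kappa\Var_t(h)$, and it is
uncorrelated with $P_MY$.
\end{lemma}

\section{Joint power tuning: no harm by least squares}

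In \eqref{eq:pool} the weights enter only through a residual. Choosing them is
therefore a least-squares problem.

\begin{theorem}[Asymptotic no-harm; VCPP, Theorem 3]\label{thm:noharm}
Let $n\to\infty$ with $K$ fixed and $n/N\to\rho\in[0,\infty)$. Suppose that
$\max_k\|\widehat\Delta^{(-k)}-\Delta^\dagger\|_t=o_p(1)$ for a fixed
square-integrable $\Delta^\dagger$. Put $H=(f_s,\Delta^\dagger)^\top$,
$\Sigma=\Var_t(H)$ and $c=\Cov_t(H,Y)$. For each $\bl\in\R^2$,
\[
\sqrt n(\widehat\mu_{\bl}-\theta)\overset{D}{\longrightarrow}N(0,V(\bl)),
\qquad V(\bl)=\Var_t(Y-\bl^\top H)+\rho\Var_t(\bl^\top H).
\]
The minimizer of $V$ of least norm is $\bl^*=\Sigma^+c/(1+\rho)$, where
$\Sigma^+$ is the Moore--Penrose inverse. It is the only minimizer when $\Sigma$
is invertible, and
\begin{equation}\label{eq:noharm}
V(\bl^*)=\Var(Y)-\frac{c^\top\Sigma^+c}{1+\rho}
\le\min\Bigl\{\inf_\tau V(\tau,0),\ \inf_\tau V(\tau,\tau),\ \Var(Y)\Bigr\}.
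\end{equation}
If $\Delta^\dagger=f_t-f_s$, then $V(\bl^*)=\Var(Y)-V_t/(1+\rho)$. Any estimated
weight $\widehat{\bl}=\bl^*+o_p(1)$ gives the same limit law as $\bl^*$.
\end{theorem}

VCPP assume moments of order above two and a rate of convergence to
$\Delta^\dagger$. Neither is needed. Lemma~\ref{lem:contrast} and
Theorem~\ref{thm:noharm} are proved in Appendix~\ref{app:joint}.

\section{Nonasymptotic rates and the minimax lower bound}

Let $r_n=\max_k\E\|f_s+\widehat\Delta^{(-k)}-f_t\|_t^2$ be the risk of the
calibration step.

\begin{theorem}[Mean squared error; VCPP, Theorem 4]\label{thm:upper}
If $r_n<\infty$ and $\lambda_0=N/M$, then
\begin{align}
\E(\widehat\mu_{(1,1)}-\theta)^2
&\le\frac{\sigma^2}n+\frac{2V_t}N+\Bigl(\frac2N+\frac Kn\Bigr)r_n,
\label{eq:up1}\\
\E(\widehat\mu_{(\lambda_0,\lambda_0)}-\theta)^2
&\le\frac{\sigma^2}n+\frac{V_t}{n+N}+K\frac{N}{n(n+N)}\,r_n.
\label{eq:up2}
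\end{align}
\end{theorem}

The lower bound concerns VCPP's Gaussian class
$\mathcal G_s(V_s,V_\delta,\sigma^2)$. Each point carries a source score $S$ and
features $X\in\R^p$, both observed in both samples, and
\begin{equation}\label{eq:model}
(Y,S,X)=(\theta,\mu_s,\mu)+(\xi+\delta^\top W+\varepsilon,\ \xi,\ W).
\end{equation}
Here $\xi\sim N(0,V_s)$, $W\sim N(0,I_p)$ and $\varepsilon\sim N(0,\sigma^2)$ are
independent. The location $\eta=(\theta,\mu_s,\mu)\in\R^{p+2}$ is arbitrary. The
unknown slope satisfies $\|\delta\|_0\le s$ and $\|\delta\|^2=V_\delta$, where
$\|\cdot\|$ is the Euclidean norm. Thus $V_t=V_s+V_\delta$ throughout the class.
Define
\[
\psi=\min\left\{V_\delta,\
\frac{\sigma^2(s-1)}{n-1}\log\frac{e(p-1)}{s-1}\right\}.
\]

\begin{theorem}[Minimax lower bound; VCPP, Theorem 5]\label{thm:lower}
Let $n\ge3$, $N\ge1$ and $2\le s\le p/2$. Every measurable estimator
$\widehat\theta$ satisfies
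\[
\sup_{F\in\mathcal G_s(V_s,V_\delta,\sigma^2)}\E_F(\widehat\theta-\theta)^2
\ge\frac{\sigma^2}n+\frac{V_t}{n+N}+\frac1{80}\,\frac{N}{n(n+N)}\,\psi.
\]
\end{theorem}

The first two terms agree exactly with those of \eqref{eq:up2}. In both bounds
the cost of learning the correction is multiplied by $\kappa$, the variance of
the contrast of a unit-variance variable. Appendix~\ref{app:minimax} proves both
theorems.

\begin{remark}[Comparison with the original proof]
VCPP have an unspecified universal constant in place of $1/80$, which we have not
optimized. Two points in their argument need extra care. The convergence of the
proper Bayes risks to the flat-prior value is asserted without proof. Also, the
Fano step as written needs a packing of at least five points, whereas only three
candidates exist when $(s,p)=(2,4)$. The proof below includes its limiting step
and treats every admissible $(s,p)$ alike.
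\end{remark}

\section{Concluding Remarks}

The three theorems describe one quantity: the variance of the pooled mean, plus
$\kappa$ times a residual variance. Joint tuning minimizes the residual variance
over a plane of predictors. Cross-fitting with weight $\lambda_0$ adds at most
$Kr_n$ to its ideal value $\sigma^2$. Over the sparse Gaussian class, no
estimator can avoid adding $\psi/80$. Bounding $r_n$ for a particular learner,
such as the lasso, is a separate question that we have not revisited.

\subsection*{AI use statement}
This paper, including its proofs, was written by an AI model. The proofs have
not been refereed or formally verified.

\subsection*{Reproducibility statement}
The appendices contain complete proofs. Beyond elementary probability and linear
algebra, they use only the i.i.d.\ central limit theorem and the independence of
uncorrelated jointly Gaussian vectors.

\appendix

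\section{Proofs of the minimax and nonasymptotic results}\label{app:minimax}

\subsection{Minimax lower bound}

The first lemma removes the unknown location.

\begin{lemma}[Unknown location]\label{lem:location}
Let $(\zeta,C)$ be a random pair with $\zeta\in\R^d$ and
$\E e^{2\|\zeta\|}<\infty$, and put $U=\zeta_1-\E[\zeta_1\mid C]$. For every
measurable real function $\widehat\theta$,
\[
\sup_{\eta\in\R^d}\E\{\widehat\theta(\eta+\zeta,C)-\eta_1\}^2\ge\E U^2.
\]
\end{lemma}

\begin{proof}
We may assume $\E U^2>0$. Since $\E U^4<\infty$, we have
$\E[U^2e^{\|\zeta\|}]<\infty$. Write $\widehat\theta(z,C)=z_1-h(z,C)$, so that
the error at $\eta$ is $\zeta_1-h(\eta+\zeta,C)$. For $0<\alpha\le1$, let $\pi$
be the probability density proportional to $e^{-\alpha\|z\|}$. The triangle
inequality gives $\pi(z-\zeta)\ge\pi(z)e^{-\alpha\|\zeta\|}$. Average the risk
over $\eta\sim\pi$ and substitute $z=\eta+\zeta$. This shows that the supremum is
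at least
\[
\int\pi(z)A(z)\,dz,\qquad
A(z)=\E\bigl[\{\zeta_1-h(z,C)\}^2e^{-\alpha\|\zeta\|}\bigr].
\]
Whenever $A(z)<\infty$, the identity $\E[U\mid C]=0$ and Cauchy--Schwarz give
\[
(\E U^2)^2=\bigl(\E[U\{\zeta_1-h(z,C)\}]\bigr)^2
\le A(z)\,\E[U^2e^{\alpha\|\zeta\|}];
\]
the same inequality shows that the middle expectation exists. So the supremum is
at least $(\E U^2)^2/\E[U^2e^{\alpha\|\zeta\|}]$. Let $\alpha\downarrow0$ and use
dominated convergence.
\end{proof}

The second lemma treats a regression with a single nonzero coefficient.

\begin{lemma}[One coefficient]\label{lem:spike}
Let $u$ be uniform on the standard basis of $\R^m$. Let $w_i\sim N(0,I_m)$ and
$\varepsilon_i\sim N(0,\sigma^2)$ for $i\le n$, with $\sigma>0$ and all variables
independent. Put $y_i=a\,u^\top w_i+\varepsilon_i$ and $O=(w_i,y_i)_{i\le n}$.
Then
\[
\E\|u-\E[u\mid O]\|^2\ge1-\sqrt{(1+a^2/\sigma^2)^n/m}.
\]
\end{lemma}

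\begin{proof}
Write $\phi_r$ for the $N(0,r)$ density and put $v=a^2+\sigma^2$. Let $Q$ be the
law under which the $w_i\sim N(0,I_m)$ and $y_i\sim N(0,v)$ are all independent.
When $u$ is the $j$th basis vector, $O$ has density
$L_j=\prod_i\phi_{\sigma^2}(y_i-aw_{ij})/\phi_v(y_i)$ with respect to $Q$. Using
$\phi_{\sigma^2}^2=\phi_{\sigma^2/2}/(2\sigma\sqrt\pi)$ and integrating over $x$
first,
\[
\iint\phi_1(x)\frac{\phi_{\sigma^2}(y-ax)^2}{\phi_v(y)}\,dx\,dy
=\frac1{2\sigma\sqrt\pi}\int\frac{\phi_{v-\sigma^2/2}(y)}{\phi_v(y)}\,dy
=\frac v{\sigma^2}.
\]
Hence $\E_QL_j^2=(v/\sigma^2)^n$. The vector $\bar u=\E[u\mid O]$ satisfies
$\|\bar u\|\le1$ and $\E\|u-\bar u\|^2=1-\E[u^\top\bar u]$. By Cauchy--Schwarz,
\[
\E[u^\top\bar u]=\frac1m\E_Q\sum_{j=1}^mL_j\bar u_j
\le\frac1m\Bigl(\sum_{j=1}^m\E_QL_j^2\Bigr)^{1/2}
=\sqrt{(v/\sigma^2)^n/m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
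\emph{The prior.}
Put $q=s-1$, $m=\lfloor(p-1)/q\rfloor\ge2$ and $a^2=\psi/(12q)$. Let
$u_1,\dots,u_q$ be independent and uniform on the standard basis of $\R^m$, and
set
\[
\delta=\bigl(\sqrt{V_\delta-qa^2},\ au_1,\dots,au_q,\ 0,\dots,0\bigr)\in\R^p.
\]
Then $\|\delta\|_0\le s$ and $\|\delta\|^2=V_\delta$. Generate $M$ points from
\eqref{eq:model}, using noise vectors $G_i=(\xi_i,W_i,\varepsilon_i)$ independent
of $\delta$.

\emph{From the mean to the slope.}
Write the average of the gold triples $(Y_i,S_i,X_i)$ as $\eta+\zeta$. Let $C_0$
list the deviations of all observed variables from the means of their own
samples, and let $C=(C_0,D\xi,DW)$. The pair $(\zeta,C)$ does not involve $\eta$,
and $\zeta$ is a finite mixture of Gaussian vectors. The data are a function of
$(\eta+\zeta,C)$, because the unlabeled mean of $(S,X)$ is its gold mean minus
$b\,(D\xi,DW)$. The worst-case risk is at least the supremum over $\eta$ of the
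risk averaged over $\delta$. By Lemma~\ref{lem:location}, it is therefore at
least $\E U^2$, where $U=\zeta_1-\E[\zeta_1\mid C]$.

The pooled mean $P_MG$, the contrast $DG$ and the array of within-sample
deviations of the $G_i$ are jointly Gaussian and uncorrelated, hence independent.
Since $C_0$ is a function of $\delta$ and that array, the five objects $P_MG$,
$D\xi$, $DW$, $D\varepsilon$ and $(\delta,C_0)$ are independent. Now
$\zeta_1=(P_MY-\theta)+D\xi+\delta^\top DW+D\varepsilon$, so with
$\bar\delta=\E[\delta\mid C_0]$ we get
\[
U=(P_MY-\theta)+D\varepsilon+(\delta-\bar\delta)^\top DW.
\]
Given $(\delta,C_0)$, these three terms are independent and centered, with
variances $(V_t+\sigma^2)/M$, $\kappa\sigma^2$ and
$\kappa\|\delta-\bar\delta\|^2$. By \eqref{eq:floor},
\begin{equation}\label{eq:reduction}
\E U^2=\frac{\sigma^2}n+\frac{V_t}M+\kappa\,\E\|\delta-\bar\delta\|^2.
\end{equation}

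\emph{One block at a time.}
If $\psi=0$ we are done, so assume $\psi>0$, which forces $\sigma>0$. Fix
$\ell\le q$. Let $w_i$ be the part of $W_i$ that multiplies $u_\ell$, and form
$O$ as in Lemma~\ref{lem:spike} with $u=u_\ell$. Then $C_0$ is a function of $O$
and of variables independent of $(u_\ell,O)$, namely the other $u_{\ell'}$, the
$\xi_i$ and the remaining entries of $W_1,\dots,W_M$. So $C_0$ predicts $u_\ell$
no better than $O$ does. Since $n/(n-1)\le3/2$ and $e(m+1)\le m^4$,
\[
(1+a^2/\sigma^2)^n\le e^{na^2/\sigma^2}\le\{e(m+1)\}^{1/8}\le\sqrt m.
\]
Applying Lemma~\ref{lem:spike} and summing over $\ell$ gives
\[
\E\|\delta-\bar\delta\|^2\ge qa^2(1-m^{-1/4})
\ge\frac{\psi}{12}(1-2^{-1/4})\ge\frac\psi{80}.
\]
Substituting this in \eqref{eq:reduction} proves the theorem.
\end{proof}

\subsection{Mean squared error bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $e_k=f_s+\widehat\Delta^{(-k)}-f_t$, $R=K^{-1}\sum_kD_ke_k$ and
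$\gamma=K^{-1}\sum_k\E\,\Cov_t(e_k,f_t)$. With $\beta=b\tau$, identity
\eqref{eq:pool} reads
$\widehat\mu_{(\tau,\tau)}=P_MY+D\{\varepsilon+(1-\beta)f_t\}-\beta R$. The noise
$\varepsilon$ is uncorrelated with every square-integrable function of $X$, so
Lemma~\ref{lem:contrast} and \eqref{eq:floor} give
\[
\E(\widehat\mu_{(\tau,\tau)}-\theta)^2
=\frac{\sigma^2}n+\frac{V_t}M
+\kappa\{(1-\beta)^2V_t-2\beta(1-\beta)\gamma\}+\beta^2\E R^2.
\]
By convexity and the same lemma,
$\E R^2\le b^{-2}(K/n+1/N)r_n\le K\kappa r_n$. At $\tau=\lambda_0$ we have
$\beta=1$, which proves \eqref{eq:up2}. At $\tau=1$ we have $\beta=b$, and the
right side equals $\sigma^2/n+(V_t+2\gamma)/N+b^2\E R^2$. Since
$2\gamma\le V_t+r_n$, this proves \eqref{eq:up1}.
\end{proof}

\section{Proofs for joint power tuning}\label{app:joint}

\begin{proof}[Proof of Lemma~\ref{lem:contrast}]
The operator $D_k$ puts weight $K\kappa$ on each of the $n/K$ points of $I_k$ and
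weight $-1/M$ on each unlabeled point. Given $\mathcal D_{-k}$, these points are
i.i.d., while $g$ and all other points are fixed. The weights sum to zero, so
$\E_kD_kg=0$. The conditional covariance of $D_kg$ with a weighted sum of values
of $h$ is $\Cov_t(g,h)$ times the inner product of the two weight vectors. This
inner product is $0$ for $P_M$. For $D$, whose weights are $\kappa$ and $-1/M$,
it is $(N/M)(\kappa+1/M)=\kappa$. Finally, the squared weights of $D_k$ sum to
$b^{-2}(K/n+1/N)\le K\kappa$. The last assertion follows by taking $g$ fixed and
averaging over $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noharm}]
Put $g=\bl^\top H$ and $e_k=\widehat\Delta^{(-k)}-\Delta^\dagger$. By
\eqref{eq:pool},
\[
\widehat\mu_{\bl}=T-\frac{b\lambda_\Delta}K\sum_{k=1}^KD_ke_k,
\qquad T=P_MY+D(Y-bg)=P_n(Y-g)+\widetilde P_Ng.
\]
Since $n\kappa\le1$, Lemma~\ref{lem:contrast} and the conditional Chebyshev
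inequality give
\[
\Pr(\sqrt n|D_ke_k|>x)\le\E\min\{1,K\|e_k\|_t^2/x^2\}\longrightarrow0
\qquad(x>0).
\]
As $b\to1+\rho$, it follows that $\widehat\mu_{\bl}=T+o_p(n^{-1/2})$. The second
form of $T$ is a sum of two independent i.i.d.\ averages, so the central limit
theorem gives the stated limit law, with $V(\bl)=\lim n\Var(T)$. Computing this
variance from the first form, by Lemma~\ref{lem:contrast}, gives
\begin{equation}\label{eq:ls}
V(\bl)=\frac{\rho\Var(Y)+\Var_t(Y-\boldsymbol\beta^\top H)}{1+\rho},
\qquad\boldsymbol\beta=(1+\rho)\bl.
\end{equation}

Thus $\bl$ is optimal exactly when $\boldsymbol\beta^\top(H-\E H)$ is the
orthogonal projection of $Y-\theta$ on the span of the coordinates of $H-\E H$,
that is, when $\Sigma\boldsymbol\beta=c$. The projection exists, so this system
is solvable. Its shortest solution is $\Sigma^+c$, which is the only solution if
$\Sigma$ is invertible, and the residual variance is $\Var(Y)-c^\top\Sigma^+c$.
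If $f_t=f_s+\Delta^\dagger$, then $\boldsymbol\beta=(1,1)^\top$ leaves the
residual $\varepsilon$, which is uncorrelated with $H$, so the residual variance
is $\Var(Y)-V_t$. Substitution in \eqref{eq:ls} gives both formulas for
$V(\bl^*)$. The inequality in \eqref{eq:noharm} holds because $\bl^*$ is a global
minimizer and $V(0,0)=\Var(Y)$.

Finally, $\widehat\mu_{\bl}$ is affine in $\bl$. Its two slopes are
$O_p(n^{-1/2})$, by the limit laws at $(0,0)$, $(1,0)$ and $(0,1)$. Changing
$\bl^*$ by $o_p(1)$ therefore changes the estimator by $o_p(n^{-1/2})$.
\end{proof}

\end{document}
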